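# METRIC PROJECTIONS WITH NO DIRECTIONALLY DIFFERENTIABLE SELECTION AT ANY BOUNDARY POINT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For a strictly convex norm on $\mathbf R^n$, a metric projection is directionally differentiable wherever the set has a convex approximating cone. We show that for $n\ge3$ and other norms this can fail for all selections and at all boundary points simultaneously. One example is a compact convex body with a $C^\infty$ norm. For every polyhedral norm the same failure occurs for a Lipschitz domain that has an approximating cone, not necessarily convex, at each point. Such failure is impossible for planar sets with approximating cones, for $C^1$ domains, for convex bodies in polyhedral norms, and for convex bodies with unique nearest points.

**1. Introduction.** Fix a norm $\|\cdot\|$ on $\mathbf R^n$ with unit ball $B$, and a nonempty closed set $S$. Write $\Omega p$ for the set of points of $S$ nearest to $p$. A *selection* is a mapping $P_S$ with $P_Sp\in\Omega p$ for all $p$. It is directionally differentiable at $x\in\partial S$ if, for every $y$, the quotient

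$$\frac{P_S(x+ty)-x}{t}\tag{1.1}$$

converges as $t\to0^+$.

A closed cone $\mathcal C$ *approximates* $S$ at $x$ if $d(x'-x,\mathcal C)=o(\|x'-x\|)$ as $x'\to x$ in $S$, and $d(x+y,S)=o(\|y\|)$ as $y\to0$ in $\mathcal C$. Let $\Pi y$ be the set of points of $\mathcal C$ nearest to $y$. Shapiro [12, Theorems 1 and 2] proved that such a cone is necessary for directional differentiability. When it exists, $d(x+ty,S)=t\,d(y,\mathcal C)+o(t)$, and

$$\text{the quotient (1.1) is bounded and its cluster points lie in }\Pi y.\tag{1.2}$$

Thus every selection is directionally differentiable at $x$ if $\mathcal C$ is convex and the norm is strictly convex. For convex sets this was known earlier [10, 15].

When $\Pi y$ has several points, (1.2) leaves the question open. One might expect a well-chosen selection to be directionally differentiable, at least at most boundary points. For a polyhedral set in a polyhedral norm there is even a piecewise affine selection [6]. The known counterexamples to directional differentiability [2, 8, 13] concern points outside $S$, and the almost everywhere theorems [1, 3] give no information on a boundary of measure zero.

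Call a direction $y$ *bad* at $x$ if (1.1) diverges for every selection. Call $x\in\partial S$ *good* if some selection is directionally differentiable at $x$. For every $n\ge3$ we construct sets with approximating cones everywhere and no good points. In §2 the set is a convex body (compact, with interior points) and the norm is $C^\infty$. There (1.2) cannot be improved at any boundary point: for an open cone of directions the cluster points fill $\Pi y$, which is an $(n-2)$-dimensional cube. In §3 the norm is any polyhedral norm, for instance that of $\ell_1^n$ or $\ell_\infty^n$, and the set is the subgraph of a Lipschitz function. In §4 we prove four positive results that limit how far these examples can be strengthened.

Throughout, $|\cdot|$ is the Euclidean norm and $h_K$ is the support function of $K$. If $S$ coincides near $x$ with $x+\mathcal C$, then $x$ is good, because $\Pi$ has a positively homogeneous selection.

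**2. A convex body and a smooth norm.** Our first result is the following.

THEOREM 1. *Let $n\ge3$. There are a norm on $\mathbf R^n$, of class $C^\infty$ off the origin, and a convex body $S$ with the following property. For every $x\in\partial S$ there is a nonempty open cone $U_x$ such that, for $y\in U_x$, the set $\Pi y$ is an $(n-2)$-dimensional cube, and each of its points is a cluster point of (1.1) for every selection. If $S$ has only one supporting hyperplane at $x$, then $U_x$ can be taken to consist of all $y\notin\mathcal C$ outside one hyperplane.*

The idea that a segment on the unit sphere can be a limit of isolated contact points is familiar from examples of discontinuous projections onto subspaces (cf. Brown [4]). We produce this behaviour along a Cantor set of normals, and use a body that has a normal from this set at every boundary point.

Let $q_1,q_2,\dots$ enumerate the rationals and put

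$$\rho(s)=\sum_{k\ge1}2^{-k}(|s-q_k|-|q_k|),\qquad S=\{x:\ |x_i|+\rho(x_n)\le1\ \text{ for all } i<n\}.$$

The function $\rho$ is strictly convex and $1$-Lipschitz, vanishes at $0$, and tends to infinity with $|s|$. Hence $S$ is a convex body. The intervals $(\rho'_-(q_k),\rho'_+(q_k))$ are disjoint and have total length $2$. Removing them from $[-1,1]$ leaves a compact null set $K$ that contains all one-sided derivatives of $\rho$. Put

$$A=\{\pm(1+a^2)^{-1/2}:a\in K\},\qquad V=\{s:\tfrac12<|s|<2\}\setminus A,\qquad J=[-\tfrac18,\tfrac18]^{n-2}.$$

The set $A$ is compact and nowhere dense.

Choose an odd $C^\infty$ mapping $\omega:V\to J$ that has every point of $J$ as a cluster value at each end of each component of $V$. Choose an even $C^\infty$ function $b$, positive on $V$ and zero elsewhere, such that $b\omega$, extended by zero, is $C^\infty$. To obtain $b$, sum nonnegative even bump functions $b_k$ that are compactly supported in $V$ and whose positivity sets cover $V$, scaled so that $b_k$ and $b_k\omega$ have $C^k$ norms at most $2^{-k}$.

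Let $\chi$ be a smooth nondecreasing function on $[0,\infty)$ that vanishes exactly on $[0,\frac18]$ and equals $1$ on $[\frac14,\infty)$. Define $\psi$ by $\psi(0)=0$ and $\psi'(s)=2s\chi(|s|)$. Then $\psi$ is even and convex, and it vanishes exactly on $[-\frac18,\frac18]$. For some $c\in(0,\frac1{16}]$ we have $\psi(s)\ge s^2-c$, with equality for $|s|\ge\frac14$.

For $i<n$ let $x^i\in\mathbf R^{n-2}$ be obtained from $x$ by deleting $x_i$ and $x_n$. Set

$$\phi(s,w)=\psi(s)+\varepsilon^2|b(s)w-(b\omega)(s)|^2,$$

$$f(x)=x_n^2+\sum_{i<n}\phi(x_i,x^i),\qquad B=\{x:f(x)\le1-c\}.$$

LEMMA 1. *For small $\varepsilon>0$, the set $B$ is the unit ball of a norm of class $C^\infty$ off the origin.*

PROOF. The function $f$ is smooth and even, $f(0)=0$, and $B\subset[-1,1]^n$. It therefore suffices to show that $\phi$ is convex on $[-2,2]^{n-1}$.

Put $e(s,w)=b(s)w-(b\omega)(s)$. If $s\notin V$, then $e=0$, so the Hessian of $\phi$ is positive semidefinite. If $s\in V$, the second derivative of $\phi$ along $(\xi,\eta)$ is

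$$2\xi^2+2\varepsilon^2|\zeta|^2+2\varepsilon^2e\cdot(e_{ss}\xi^2+2b'\xi\eta),\qquad\text{where }\zeta=e_s\xi+b\eta.$$

Here $e\cdot\eta=(w-\omega)\cdot(\zeta-e_s\xi)$, and $\omega$ is bounded. So the second derivative is at least

$$2\xi^2+2\varepsilon^2|\zeta|^2-M\varepsilon^2(\xi^2+|\xi||\zeta|)\ \ge\ \big(2-\varepsilon^2(M+M^2/8)\big)\xi^2,$$

with $M$ independent of $s$, $w$ and $\varepsilon$. $\square$

Fix such an $\varepsilon$. Given $i<n$, write $\bar x=(x_i,x_n)$.

LEMMA 2. *Let $D\subset\mathbf R^2$ be closed and convex, $Z=\{z:\bar z\in D\}$ and $p\notin Z$. Let $q$ be the Euclidean projection of $\bar p$ onto $D$, and write $\bar p-q=ru$ with $r>0$ and $|u|=1$. Suppose that $|u_1|>\frac12$. Then the points of $Z$ nearest to $p$ are those $z$ for which $\bar z=q$ and*

$$z^i\in p^i-rJ\quad\text{if }u_1\in A,\qquad\qquad z^i=p^i-r\omega(u_1)\quad\text{if }u_1\in V.$$

PROOF. Since $f(x)\ge|\bar x|^2-c$, we have $\|x\|\ge|\bar x|$. Hence $\|p-z\|\ge r$ on $Z$, with equality if and only if $\bar z=q$ and $(p-z)/r\in B$. If $\bar x=u$, then

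$$f(x)=1-c+\varepsilon^2|e(u_1,x^i)|^2+\sum_{j\ne i,n}\phi(x_j,x^j).$$

The last sum vanishes exactly when $x^i\in J$. The preceding term vanishes identically if $u_1\in A$, and only for $x^i=\omega(u_1)$ if $u_1\in V$. $\square$

PROOF OF THEOREM 1. The body $S$ is defined by the constraints $\sigma x_i+\rho(x_n)\le1$, where $i<n$ and $\sigma=\pm1$. Let $x\in\partial S$ and fix a pair $(i,\sigma)$ active at $x$. Let $Z=\{z:\bar z\in D\}\supset S$ be the set defined by this constraint alone.

For $\tau=\pm1$, let $a$ be the right derivative of $\rho$ at $x_n$ if $\tau=1$, and the left derivative if $\tau=-1$. Let $H$ be the set of $z$ such that

$$\sigma z_i+az_n=0,\qquad\tau z_n>0,\qquad\sigma'z_j+az_n<0\ \text{ for all other active }(j,\sigma').$$

We can choose $\tau$ so that $H\ne\emptyset$. If $\rho(x_n)<1$, each $j$ occurs in at most one active pair, and either $\tau$ will do. If $\rho(x_n)=1$, take $\tau=-\operatorname{sign}x_n$, so that $az_n<0$, and take $z^i=0$.

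Put $u=(\sigma,a)/\sqrt{1+a^2}$, so that $u_1\in A$. Regard $u$ as a vector of $\mathbf R^n$ in the coordinates $i,n$, and $J$ as a cube in the other coordinates. The set $H$ is a relatively open cone in the hyperplane $u^\perp$, and $J\subset u^\perp$. Hence

$$U_x=\{z+ru:\ r>0,\ z+rJ\subset H\}$$

is a nonempty open cone. Take $y=z+ru\in U_x$.

Let $q(t)$ be the Euclidean projection of $\bar x+t\bar y$ onto $D$, and write $\bar x+t\bar y-q(t)=r(t)u(t)$ as in Lemma 2. By (1.2) in the Euclidean plane,

$$q(t)=\bar x+t\bar z+o(t),\qquad r(t)=tr+o(t),\qquad u(t)\to u.$$

The vector $u(t)$ is continuous for small $t>0$. It equals $(\sigma,a(t))/\sqrt{1+a(t)^2}$, where $a(t)$ is a subgradient of $\rho$ at $q_2(t)$. Since $z_n\ne0$, we have $q_2(t)\ne x_n$ for small $t$. Strict convexity gives $a(t)\ne a$, while $a(t)\to a$. Thus $u_1(t)\ne u_1$ for small $t$.

Consequently, for every small $t_0$, the values $u_1(t)$ with $0<t<t_0$ fill a nondegenerate interval with endpoint $u_1\in A$. As $A$ is nowhere dense, this interval contains an end portion of a component of $V$. So for each $w\in J$ there are $t_k\to0^+$ with $u_1(t_k)\in V$ and $\omega(u_1(t_k))\to w$.

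By Lemma 2, the point $x+t_ky$ has a unique nearest point in $Z$, namely

$$x+t_k(z-rw)+o(t_k).$$

Because $z-rw\in H$, this point satisfies all the other constraints for large $k$. It is therefore the unique nearest point in $S$. Thus every point of $z+rJ$ is a cluster point of (1.1) for every selection, and in particular lies in $\mathcal C$.

By Lemma 2 again, $z+rJ$ is the set of points nearest to $y$ in the tangent cone of $Z$ at $x$. That cone contains $\mathcal C$, so $\Pi y=z+rJ$.

If the supporting hyperplane at $x$ is unique, then only one pair is active and $\rho$ is differentiable at $x_n$. The two choices of $\tau$ together give all $y=z+ru$ with $r>0$, $z\in u^\perp$ and $z_n\ne0$. $\square$

Every convex body is defined by the compact family of affine constraints $\alpha\cdot x\le h_S(\alpha)$, $|\alpha|=1$, and these satisfy the Mangasarian–Fromovitz condition. So strict convexity of the norm cannot be omitted from the concluding result of [12], even if one asks for just one selection and one boundary point.

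The dimension $n-2$ in Theorem 1 cannot be raised. If $\Pi y$ has dimension $n-1$, then some normal to $S$ at $x$ is normal to one of the countably many facets of $B$. If this happened at every $x$, Baire's theorem would give a flat open piece of $\partial S$, whose points are good.

**3. Polyhedral norms.** We now turn to norms that are given in advance. If $F$ is Lipschitz and directionally differentiable, the constraint $w-F(x)\le0$ satisfies the hypotheses of [12, Theorem 3]. By that theorem the subgraph of $F$ is approximated at $(x,F(x))$ by the subgraph of $F'(x,\cdot)$.

THEOREM 2. *Let $n\ge3$ and let $B$ be a polytope. In suitable linear coordinates there is a Lipschitz, everywhere directionally differentiable function $F:\mathbf R^{n-1}\to\mathbf R$ such that $S=\{(x,w):w\le F(x)\}$ has the following properties.*

(a) *There is a nonempty open cone of directions that are bad at every point of $\partial S$.*

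(b) *At all but countably many points of $\partial S$, almost every $y\notin\mathcal C$ is bad.*

Put $m=n-1\ge2$. Choose coordinates so that $Q\times\{-1\}$ is a facet of $B$, where $0\in\operatorname{int}Q\subset\mathbf R^m$. Write

$$Q=\{v:\gamma(v)\le1\},\qquad\gamma(v)=\max_{1\le i\le p}a_i\cdot v,$$

where the sets $Q_i=\{v\in Q:a_i\cdot v=1\}$ are the distinct facets of $Q$. There is $L>0$ with $\gamma(v)\le1+L(w+1)$ for all $(v,w)\in B$, since it suffices to check the vertices of $B$.

LEMMA 3. *Suppose that $F(x)-F(x')\le\varepsilon_0\gamma(x-x')$ for all $x,x'$, where $0<\varepsilon_0<1/L$. Let $(u,H)$ be at distance $d>0$ from the subgraph of $F$. Then $H-d=\max_{u+dQ}F$, and every nearest point has the form $(z,F(z))$, where $z$ maximizes $F$ on $u+dQ$.*

PROOF. The ball of radius $d$ about $(u,H)$ misses the interior of the subgraph, so $F\le H-d$ on $u+dQ$. Let $(u+v,H+w)$ be a nearest point. Shrinking $v$ radially if necessary, we find $v'\in dQ$ with $\gamma(v-v')\le L(w+d)$. Then

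$$H-d\ge F(u+v')\ge H+w-\varepsilon_0L(w+d).$$

Since $w\ge-d$, this forces $w=-d$. Hence $v\in dQ$ and $F(u+v)=H-d$. $\square$

Maximizers do not change when $F$ is composed with a strictly increasing function. We shall first build a function whose maximizers oscillate, and then use such a composition to make it directionally differentiable everywhere.

Put $\lambda_k=2-2^{-k}$ for $k\ge0$, and $\Lambda=\{\lambda_k:k\ge 0\}\cup\{2\}$. Call $(v,d)\in\mathbf R^m\times\mathbf R$ *generic* if the numbers $\kappa_i=a_i\cdot v+d$ satisfy

$$\lambda\kappa_i\ne0,\qquad\lambda\kappa_i-\lambda'\kappa_j\ne0\qquad(i\ne j;\ \lambda,\lambda'\in\Lambda).\tag{3.1}$$

Generic pairs form an open set, because $\Lambda$ is compact. The other pairs form a countable union of hyperplanes. None of these is $\{d=0\}$, since $a_i\neq0$ and no two of the $a_i$ are positive multiples of each other.

LEMMA 4. *There is $G:\mathbf R^m\to\mathbf R$, satisfying $G(x)-G(x')\le2\gamma(x-x')$, with the following properties.*

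(i) *$G$ is directionally differentiable outside a set $N$ such that $G(N)$ has measure zero.*

(ii) *$G$ has only countably many points of local maximum.*

(iii) *Let $x\in\mathbf R^m$, and let $(v,d)$ be generic with $d>0$. Let $d(t)=td+o(t)$ be continuous, and for small $t>0$ let $z(t)$ maximize $G$ on $W(t)=x+tv+d(t)Q$. If $(z(t)-x)/t$ converges as $t\to0^+$, then all $\kappa_i$ are positive and $x$ is a point of local maximum of $G$.*

PROOF. A *tent* with apex $c$, height $h$ and slope $\lambda$ is a function $T(x)=h-\lambda\gamma(c-x)$. Start with $G_0(x)=-\gamma(-x)$. Suppose that $G_k$ is the maximum of $N_k$ tents with slopes in $\{\lambda_0,\dots,\lambda_k\}$. Then $G_k(x)-G_k(x')\le\lambda_k\gamma(x-x')$. Put

$$R_k=k+8,\qquad M_k=(p+1)^2N_k^2,\qquad\theta_k=R_k^{-2M_k-1}.$$

Choose a finite set $\Sigma_k$ that comes within $\theta_k/R_k$ of every $x$ with $|x|\le k$. The level sets of $G_k$ are nowhere dense. So we may arrange that the values $G_k(c)$, $c\in\Sigma_k$, differ from one another and from the heights of the existing tents.

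Choose $\eta_k>0$ and put $r_k=\eta_k/(\lambda_{k+1}-\lambda_k)\ge2\eta_k$. We take $\eta_k$ so small that all the differences just mentioned exceed $4r_k$ in absolute value, and

$$r_k\le\theta_k/R_k,\qquad(\#\Sigma_k)\sqrt{r_k}\le2^{-k-1},\qquad\eta_k\le\eta_{k-1}/4\ \ (k\ge1).$$

Let $G_{k+1}$ be the maximum of $G_k$ and the tents

$$T_c(x)=G_k(c)+\eta_k-\lambda_{k+1}\gamma(c-x),\qquad c\in\Sigma_k.$$

We have $T_c(x)\le G_k(x)+\eta_k-(\lambda_{k+1}-\lambda_k)\gamma(c-x)$. Hence $0\le G_{k+1}-G_k\le\eta_k$, and

$$T_c(x)>G_k(x)\quad\text{implies}\quad\gamma(c-x)<r_k.\tag{3.2}$$

The limit $G=\lim G_k$ satisfies the required Lipschitz bound, and $0\le G-G_k\le2\eta_k$.

We shall need the following fact.

(∗) *If $c\in\Sigma_k$ maximizes $G_k$ on a compact set $W$, then every maximizer $z$ of $G$ on $W$ satisfies $\gamma(c-z)<r_k$.*

Indeed, $G(z)\ge G(c)\ge G_k(c)+\eta_k$, so

$$G_{k+1}(z)\ge G_k(c)+\eta_k/2>G_k(z).$$

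Thus $G_{k+1}(z)=T_{c'}(z)$ for some $c'\in\Sigma_k$ with $\gamma(c'-z)<r_k$. It follows that

$$G_k(c)-\eta_k/2\le G_k(c')\le G_k(z)+2r_k\le G_k(c)+2r_k.$$

By the separation of values, $c'=c$, which proves (∗).

*Proof of* (i). Let $N$ be the set of $x$ such that, for infinitely many $k$, some $c\in\Sigma_k$ has $\gamma(c-x)<\sqrt{r_k}$. Since $G$ is Lipschitz and $\sum(\#\Sigma_k)\sqrt{r_k}<\infty$, the set $G(N)$ is null.

Let $x\notin N$, and choose $l$ so that $\gamma(c-x)\ge\sqrt{r_k}$ for all $k\ge l$ and $c\in\Sigma_k$. Suppose that $G(x')>G_l(x')$, and let $k\ge l$ be the first index with $G_{k+1}(x')>G_k(x')$. Then $G(x')-G_l(x')\le r_k$. By (3.2), $\gamma(x'-x)\ge\sqrt{r_k}-r_k\ge\sqrt{r_k}/2$. Therefore

$$0\le G(x')-G_l(x')\le4\gamma(x'-x)^2\quad\text{for all }x'.$$

So $G$ has the same directional derivatives at $x$ as the piecewise affine function $G_l$.

*Proof of* (ii). We show that a point $x$ of local maximum is an apex. If $G(x)=T(x)$ for one of the tents, then $x$ is a point of local maximum of $T$, and hence its apex.

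Otherwise $G_{k+1}(x)>G_k(x)$ for infinitely many $k$. Let $k<l$ be consecutive such indices. Write $G_{k+1}(x)=T_c(x)$ and $G_{l+1}(x)=T_{c'}(x)$, with $c\in\Sigma_k$ and $c'\in\Sigma_l$. If $h$ is the height of $T_c$, then

$$G_l(c')\le G_l(x)+2r_l\le h+2r_l.$$

By the separation of values, $G_l(c')<h-4r_l$. Hence $G(x)\le G_l(c')+2\eta_l<h\le G(c)$. Since $\gamma(c-x)<r_k$ and $k$ is arbitrarily large, $x$ is not a point of local maximum.

*Proof of* (iii). Let $\bar z$ be the limit. All constants below are independent of $k$. Put $\ell_i(t)=t\,a_i\cdot v+d(t)=t\kappa_i+o(t)$, so that

$$W(t)=\{x+z:\ a_i\cdot z\le\ell_i(t)\text{ for all }i\}.$$

To a tent $T$ with apex $c$, height $h$ and slope $\lambda$ we attach the functions

$$e_{T,0}(t)=h,\qquad e_{T,i}(t)=h-\lambda\big(a_i\cdot(c-x)-\ell_i(t)\big)\quad(1\le i\le p).$$

The minimum of $\gamma(c-\cdot)$ on $W(t)$ is $\max\{0,\gamma(c-x-tv)-d(t)\}$. Therefore

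$$\max_{W(t)}T=\min_{0\le i\le p}e_{T,i}(t).\tag{3.3}$$

We first find a range of $t$ on which these functions do not cross. The difference of two of them is either constant or of the form $\alpha+t\beta(t)$, where $\alpha$ is constant and $t\beta(t)$ is one of

$$\pm\lambda\ell_i(t),\qquad\lambda\ell_i(t)-\lambda'\ell_j(t)\ \ (i\ne j),\qquad(\lambda-\lambda')\ell_i(t)\ \ (\lambda\ne\lambda').$$

By (3.1), $\beta(t)$ tends to a limit $\beta_0\ne0$. For the first two types, compactness of $\Lambda$ gives $|\beta_0|\ge\mu$ for a fixed $\mu>0$. For all three types, $\frac12\le\beta(t)/\beta_0\le2$ when $0<t<t_*$, where $t_*$ does not depend on the tents. Call $|\alpha/\beta_0|$ the *crossing time* of the pair.

The tents of $G_k$ give at most $M_k$ crossing times. Among the numbers $R_k^{-2j-1}$, $0\le j\le M_k$, there is therefore one, say $t_k$, such that no crossing time lies in $(t_k/R_k,R_kt_k)$. We have $t_k\to0$ and $t_k\ge\theta_k$, so $r_k=o(t_k)$. Since $R_k\ge8$, for large $k$ each nonconstant difference satisfies

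$$|\alpha+t\beta(t)|\ge|\beta_0|t/4\qquad(t_k\le t\le2t_k).\tag{3.4}$$

In particular, the order of the functions attached to $G_k$ does not change on $[t_k,2t_k]$. So there are a tent $T$ of $G_k$ and an index $i$ such that

$$\max_{W(t)}G_k=\max_{W(t)}T=e_{T,i}(t)\qquad(t_k\le t\le2t_k).$$

*Case 1: $i\ge1$ for infinitely many $k$.* We derive a contradiction. Pass to a subsequence on which $i$ is fixed. Let $c$ be the apex of $T$, and put $s_j(t)=a_j\cdot(c-x)-\ell_j(t)$. By (3.3) and (3.4), on $[t_k,2t_k]$,

$$s_i(t)\ge\mu t/8,\qquad s_i(t)-s_j(t)\ge\mu t/8\quad(j\ne i).$$

For $q\in Q_i$, the point $x+tv+d(t)q$ maximizes $T$, and hence $G_k$, on $W(t)$ provided that

$$d(t)(1-a_j\cdot q)\le s_i(t)-s_j(t)\qquad(j\ne i).\tag{3.5}$$

Consider

$$q_k^*=\frac{c-x-t_kv}{d(t_k)+s_i(t_k)}\in Q_i.$$

At $t=t_k$ and $q=q_k^*$, the right side of (3.5) exceeds the left by

$$\big(s_i(t_k)-s_j(t_k)\big)\frac{s_i(t_k)}{d(t_k)+s_i(t_k)},$$

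which is at least a fixed positive multiple of $t_k$. Moreover, $s_i-s_j$ is affine in $t$ with slope $(a_j-a_i)\cdot v$. Hence there is a fixed $\delta\in(0,1)$ such that, for large $k$, (3.5) holds whenever

$$t_k\le t\le(1+\delta)t_k,\qquad q\in Q_i,\qquad|q-q_k^*|\le\delta.$$

We may assume that $q_k^*$ converges. Since $\dim Q_i=m-1\ge1$, there is a point $q^0$ in the relative interior of $Q_i$, within $\delta/2$ of the limit, with $v+dq^0\ne\bar z$. By the choice of $\Sigma_k$, there are $c_k\in\Sigma_k$ with

$$c_k=x+(1+\delta/2)t_k(v+dq^0)+o(t_k).$$

Then $a_i\cdot(c_k-x)=(1+\delta/2)t_k\kappa_i+o(t_k)$. As $\kappa_i\ne0$ and $\ell_i$ is continuous, there is $t_k'=(1+\delta/2)t_k+o(t_k)$ with $\ell_i(t_k')=a_i\cdot(c_k-x)$.

Write $c_k=x+t_k'v+d(t_k')q^k$. Then $a_i\cdot q^k=1$ and $q^k\to q^0$. For large $k$, therefore, $q^k\in Q_i$ and $c_k$ maximizes $G_k$ on $W(t_k')$. By (∗), $z(t_k')=c_k+o(t_k)$. This gives $\bar z=v+dq^0$, a contradiction.

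*Case 2: $i=0$ for all large $k$.* Now $\max_{W(t_k)}G_k$ is the height $h$ of $T$. Let $T'$, with apex $c'$, be a tent of $G_k$ that agrees with $G_k$ at $z(t_k)$. Then

$$h-2\eta_k\le T'(z(t_k))\le\max_{W(t_k)}T'\le h.$$

By (3.4), each $e_{T',j}(t_k)$ with $j\ge1$ differs from $h$ by at least $\mu t_k/4$, whereas $\eta_k=o(t_k)$. So the minimum in (3.3) for $T'$ is its height. It follows that $c'\in W(t_k)$ and $\gamma(c'-z(t_k))\le2\eta_k$.

The crossing time of $e_{T',0}$ and $e_{T',j}$ is $|a_j\cdot(c'-x)/\kappa_j|$. It is $O(t_k)$, so by the choice of $t_k$ it is at most $t_k/R_k$ for large $k$. Thus $c'-x=o(t_k)$, and $\bar z=0$.

Since $z(t)\in W(t)$, all $\kappa_j$ are nonnegative, and hence positive. So for all small $t$, the set $W(t)$ is a neighbourhood of $x$ and $z(t)\in W(t/2)$. Consequently

$$\max_{W(t)}G\le\max_{W(t/2)}G\le\max_{W(t/4)}G\le\cdots,$$

and this sequence tends to $G(x)$. Thus $x$ is a point of local maximum. $\square$

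PROOF OF THEOREM 2. We use Zahorski's lemma ([14]; see also [5, Chapter II]): every $G_\delta$ null set in $\mathbf R$ is the zero set of an approximately continuous function $\varphi:\mathbf R\to[0,1]$. Such a function is everywhere the derivative of its indefinite integral $\Phi$. Apply this to a $G_\delta$ null set containing $G(N)$, and put

$$F=\tfrac12\varepsilon_0\,\Phi\circ G,\qquad0<\varepsilon_0<1/L.$$

At points of $N$ the function $F$ has derivative zero, because $G$ is Lipschitz. Elsewhere it is directionally differentiable by Lemma 4(i). Since $\Phi$ is strictly increasing, $F$ and $G$ have the same maximizers on every set.

Fix a boundary point $(x,F(x))$ and a direction $y=(v,y_n)\notin\mathcal C$, and put $d=d(y,\mathcal C)>0$. The distance $d(t)$ from $(x,F(x))+ty$ to $S$ is continuous and equals $td+o(t)$. By Lemma 3, every selection yields maximizers $z(t)$ as in Lemma 4(iii). So if $(v,d)$ is generic, then $y$ is bad, unless all $\kappa_i$ are positive and $x$ is a point of local maximum of $G$.

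Lemma 3, applied to $F'(x,\cdot)$, gives $y_n=d+\max_{v+dQ}F'(x,\cdot)$. Thus $y$ is a Lipschitz function of $(v,d)$, and nongeneric pairs correspond to a null set of directions. Together with Lemma 4(ii), this proves (b).

For (a), choose $v_0$ such that $(v_0,0)$ is generic. Some $a_i\cdot v_0$ is negative, because $Q$ is bounded. Choose $\delta>0$ so that $(v,d)$ is generic and $\kappa_i<0$ whenever $|v-v_0|<\delta$ and $0<d<3\delta$. Take $\varepsilon_0$ so small that $|F'(x,v)|<\delta$ for all these $v$ and all $x$.

Let $|v-v_0|<\delta$ and $\delta<y_n<2\delta$. Since $\|(0,1)\|=1$, at every boundary point

$$0<d(y,\mathcal C)\le y_n-F'(x,v)<3\delta.$$

These directions and their positive multiples are therefore bad at every boundary point. $\square$

**4. Cases in which good points exist.** The next theorem shows that several features of the examples are unavoidable. Except in (c), the norm is arbitrary.

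THEOREM 3. *The good points are dense in $\partial S$ in each of the following cases.*

(a) *$n=2$ and $S$ has an approximating cone at each of its points.*

(b) *$S=\{g\le0\}$, where $g$ is $C^1$ and $\nabla g\ne0$ on $\{g=0\}$.*

(c) *$S$ is a convex body and $B$ is a polytope.*

(d) *$S$ is a convex body and $\Omega$ is single-valued.*

*In cases* (b)–(d) *they form a residual subset of $\partial S$. In case* (d) *they also have full surface measure.*

PROOF. For $\nu\ne0$ let $E(\nu)=\{b\in B:\nu\cdot b=h_B(\nu)\}$. If $\mathcal C$ is convex and $y\notin\mathcal C$, separating $\mathcal C$ from the ball of radius $d(y,\mathcal C)$ about $y$ gives

$$\Pi y\subset y-d(y,\mathcal C)E(\nu)\quad\text{for some outer normal }\nu\text{ of }\mathcal C.\tag{4.1}$$

(a) Suppose that an open set $U$ meets $\partial S$ but contains no good point. Then no $x\in\partial S\cap U$ is isolated in $S$ or has $\mathcal C=\mathbf R^2$. We first reduce to a graph.

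For each such $x$ there is an open triangle $\Delta$ with rational vertices, one of them $0$, such that $(x+\Delta)\cap S=\emptyset$. This is a closed condition on $x$. By Baire's theorem we may shrink $U$ so that one triangle serves for all $x$. Choose coordinates in which $\Delta$ contains a short upward segment issuing from $0$. In a small rectangle about a point of $\partial S\cap U$, the boundary then lies on the graph of a Lipschitz function $f$ on an interval $I$.

The region above the graph misses $S$. The region below either lies in $S$ or misses it. So within the rectangle, $S$ is either the subgraph of $f$, or the graph of $f$ over a nonempty relatively closed set $X\subset I$ without isolated points.

In the second case $X$ contains an interval. Suppose not. For each $k$, consider the points $s\in X$ for which some component $(\alpha,\beta)$ of $I\setminus X$ satisfies $0<\alpha-s<\beta-\alpha<1/k$. They form a dense open subset of $X$, so some $s$ has this property for every $k$. The approximating cone at $(s,f(s))$ contains a vector $(1,a)$, and hence $d(s+t,X)=o(t)$ as $t\to0^+$. This fails at the midpoints of the gaps.

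After shrinking $I$, then, $S$ is the graph or the subgraph of $f$. If $a$ is the upper right Dini derivative of $f$ at $s$, then $(1,a)\in\mathcal C$, so $f(s+t)\ge f(s)+at-o(t)$. Thus $f$ has a right derivative everywhere, and likewise a left derivative. It is therefore differentiable outside a countable set $Y$.

Let $D$ be the countable set of slopes of segments in $\partial B$. By (1.2) and (4.1), the absence of good points implies $f'(s)\in D$ for $s\notin Y$. By Baire's theorem, for some $a\in D$ the set $\{f'=a\}$ is dense in an open interval $I_0$. The function $f$ is not affine on $I_0$, so it has there a chord of slope different from $a$. Choose $\lambda\notin D$ strictly between that slope and $a$. For a suitable sign, $\varphi(s)=\pm(f(s)-\lambda s)$ has a rising chord in $I_0$, and a falling chord in every subinterval.

An interval with a rising chord contains an arbitrarily short one with a rising chord that avoids any given point. By continuity, the latter contains an interval with a horizontal chord. As $\varphi$ is not constant there, this in turn contains an interval with a rising chord. We thus obtain nested closed intervals with horizontal chords, shrinking to a point $s\notin Y$. Then $f'(s)=\lambda\notin D$, a contradiction.

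(b) Let $\nu(x)$ be the outer unit normal. The mapping $x\mapsto E(\nu(x))$ is upper semicontinuous with compact values. By Fort's theorem [7], such a mapping is continuous on a residual set. Let $x$ be a point of continuity, and fix $c\in E(\nu(x))$.

For small $\varepsilon>0$ put

$$K=\{b\in B:|b-c|\le\varepsilon\},\qquad B'=\operatorname{conv}\big(K\cup(-K)\cup\tfrac12B\big).$$

The face of $B'$ with normal $\nu(x)$ lies in $K$. For $q\in\partial S$ near $x$, the set $E(\nu(q))$ meets $K$, so $h_{B'}(\nu(q))=h_B(\nu(q))$.

Let $d_1$ be the distance to $S$ in the norm with unit ball $B'$. Then $d_1\ge d(\cdot,S)$, and we claim that equality holds near $x$. Suppose that $d_1$ is differentiable at a point $p\notin S$ near $x$, and let $q$ be a nearest point in the new norm. For all $q'\in S$ we have $d_1(p+q'-q)\le d_1(p)$. So $\nabla d_1(p)$ is a nonnegative multiple of $\nu(q)$, and

$$h_B(\nabla d_1(p))=h_{B'}(\nabla d_1(p))\le1.$$

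On $S$ the gradient vanishes wherever it exists. By Rademacher's theorem, $d_1$ is $1$-Lipschitz near $x$ in the original norm, which proves the claim.

Near $x$, nearest points in the new norm are therefore nearest points in the original one. Let $r=\nu(x)\cdot y/h_B(\nu(x))$ be positive. Applying (1.2) and (4.1) to the new norm, we find a point of $\Omega(x+ty)$ within Euclidean distance $\varepsilon rt+o(t)$ of $x+t(y-rc)$.

Choose $P_S(x+ty)$ to be a point of $\Omega(x+ty)$ closest to $x+t(y-rc)$. The latter point depends only on $ty$, so this defines a selection. As $\varepsilon$ is arbitrary, (1.1) tends to $y-rc$. If $r\le0$, then $\Pi y=\{y\}$ and any choice will do. Hence $x$ is good.

(c) For each vertex $v$ of $B$, let $A_v$ be the set of points of $\partial S$ that have an outer normal $\nu$ with $v\in E(\nu)$. These finitely many closed sets cover $\partial S$. So a residual set of points $x$ have a unique supporting hyperplane and lie in the relative interior of some $A_v$.

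At such a point, $v$ is transversal to the supporting hyperplane. For $p$ near $x$, the least $s$ with $p-sv\in S$ is thus a finite convex function $s(p)$, with $s(x)=0$. If $s(p)>0$, then $q=p-s(p)v$ lies in $A_v$. For the corresponding normal $\nu$,

$$d(p,S)\ge\frac{\nu\cdot(p-q)}{h_B(\nu)}=s(p)=\|p-q\|.$$

Hence $p\mapsto p-\max\{s(p),0\}v$ is a selection near $x$, and it is directionally differentiable.

(d) Let $R$ be the set of $x\in\partial S$ such that $E(\nu)$ is a singleton for every outer normal $\nu$ at $x$. By (1.2) and (4.1), its points are good. The points having a normal with $\operatorname{diam}E(\nu)\ge1/k$ form a closed set, so $R$ is a $G_\delta$. It remains to show that $R$ has full measure.

Suppose that $x\in\partial S$ lies in a ball $a+\varepsilon B\subset S$, and let $\nu$ be an outer normal at $x$. Then $h_S(\nu)=\nu\cdot a+\varepsilon h_B(\nu)$. For $b,b'\in E(\nu)$, the point $a+\varepsilon(b+b')$ is at distance at least $\varepsilon$ from $S$. So both $a+\varepsilon b$ and $a+\varepsilon b'$ are nearest to it, and $b=b'$. Thus $x\in R$.

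Almost every boundary point lies in such a ball. For the Euclidean ball this is due to McMullen [9], and the method of inner parallel bodies extends as follows. Put $S_\varepsilon=\{a:a+\varepsilon B\subset S\}$, and let $\Gamma$ be the set of unit vectors $\nu$ with $h_{S_\varepsilon}(\nu)+\varepsilon h_B(\nu)=h_S(\nu)$. If $a\in\partial S_\varepsilon$, then $a+\varepsilon B$ touches $\partial S$, so $S_\varepsilon$ has a normal in $\Gamma$ at $a$.

The surface area measure of a sum of convex bodies dominates that of either summand, by its expansion in nonnegative mixed area measures [11, §5.1]. So the boundary points of $S_\varepsilon+\varepsilon B$ with a normal in $\Gamma$ have area at least that of $\partial S_\varepsilon$. These points lie on $\partial S$, and hence in $R$. As $\varepsilon\to0$, the area of $\partial S_\varepsilon$ tends to that of $\partial S$. $\square$

Thus three is the least dimension for both examples, and neither boundary can be made $C^1$. The set in Theorem 2 cannot be a convex body, and the projection in Theorem 1 cannot be single-valued everywhere. We do not know whether, for some norm, the subgraph of an everywhere differentiable function can have no good points.
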